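# Individual Fairness in Online Learning without a Metric on Outcomes

Claude

*Autonomous unpublished manuscript*

## Abstract

Individual fairness involves two notions of similarity, one on individuals and one on the treatment they receive. Bechavod, Jung and Wu (2020) showed that an online learner need not know the first, provided an auditor points out unfairly treated pairs. Their model fixes the second to be the difference between two scores. We show that the learner need not know the second either. It suffices that the auditor is *ordinal*: an objection to two scores persists when they move further apart. The fair policies then need not form a convex set. Nevertheless, we obtain regret $O(\sqrt{T\ln|\mathcal F|})$ against all mixtures of a class $\mathcal F$ that are fair with a fixed margin, with only $O(\ln|\mathcal F|\ln T)$ unfair rounds. Our learner deploys a random, slightly tilted quantile of its candidate policies in place of their average.

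Three lower bounds complete the picture. Even if the auditor's scale is known and arbitrarily close to linear, no-regret learners need $\Omega(\sqrt T)$ unfair rounds if they deploy mixtures of hypotheses, and $\Omega(T)$ if they are deterministic. Without ordinality, every no-regret learner needs $\Omega(\sqrt T)$. All three bounds are tight in $T$ up to logarithms. Finally, on i.i.d. data, tilted quantiles give a fairness generalization guarantee that does not enlarge the auditor's tolerance.

## 1 Introduction

Learned scores now inform decisions on loans, admissions and medical care. Group notions of fairness constrain such scores only on average. Individual fairness (Dwork et al., 2012) constrains them on every pair of people, by requiring
$$D(\pi(x),\pi(x'))\le d(x,x'),$$
where $d$ measures how different two individuals are and $D$ measures how differently they are treated.

The difficulty of specifying $d$ is well recognized. Gillen et al. (2018) proposed to replace it with an auditor who reports violations. Bechavod, Jung and Wu (2020), henceforth BJW, showed that one reported pair per round suffices, with no structural assumption on $d$. Their auditor, however, compares treatments by the formula $D(p,q)=|p-q|$.

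A human auditor has little reason to follow this formula. She may object to approval chances of 5% and 20% for two applicants, yet accept 50% and 65%. She may care mostly about gaps that straddle a cutoff. If she cannot state her distance on individuals, she probably cannot state her distance on scores. This leads to our question:

*Can one learn subject to individual fairness when both distances are unknown?*

The existing approach relies on the formula throughout. It makes the fair policies a convex set, it turns each complaint into a separating hyperplane, and it lets the average policy inherit fairness. All three properties fail once the scale is slightly bent. We show that the order of the scores can take the place of their differences.

### 1.1 Overview of Model and Results

In each of $T$ rounds the learner deploys a policy $\pi^t:\mathcal X\to[0,1]$ on $k$ individuals. For each pair, the auditor holds a hidden set of score pairs to which she objects, and she reports one offending pair if there is any. She ignores gaps of at most $\alpha$. The learner competes with the mixtures of $\mathcal F$ that are fair with margin $\epsilon$. A learner is *proper* if it deploys only mixtures of $\mathcal F$.

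- **Learning against Every Ordinal Auditor.** One algorithm has expected regret at most $k\sqrt{T\ln|\mathcal F|}$ and, on every run,
$$O\!\left(\frac{\ln(2/\epsilon)}{\alpha\epsilon^{3}}\,\ln|\mathcal F|\,\ln T\right)$$
unfair rounds (Theorem 4.3). The auditor's standard may change from pair to pair and from round to round.

- **The Role of Improperness, Randomness and Order.** The table gives the worst-case number of unfair rounds compatible with sublinear regret, for $k=2$, small constants $\epsilon\le\alpha$, and $|\mathcal F|$ polynomial in $T$ (Theorems 4.3, 4.4, 5.1, 5.3 and 5.4).

| Learner | Ordinal auditor | Arbitrary auditor |
|---|---|---|
| Deterministic | $\Theta(T)$ | $\Theta(T)$ |
| Randomized, proper | $\tilde\Theta(\sqrt T)$ | $\tilde\Theta(\sqrt T)$ |
| Randomized, improper | $O(\ln^2 T)$ | $\tilde\Theta(\sqrt T)$ |

- **Generalization at the Original Tolerance.** On i.i.d. data we output one policy with excess error $\tilde O(T^{-1/2})$, to which the auditor objects on an $\tilde O(T^{-1/2})$ fraction of pairs (Theorem 6.2). For their auditor, BJW obtain excess error $O(T^{-1/4})$ and an $O(T^{-1/8})$ fraction, after enlarging the tolerance by $O(T^{-1/8})$.

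### 1.2 Related Work

**Learning from a fairness auditor.** BJW bound both regret and unfair rounds by $O(T^{3/4})$. Bechavod and Roth (2023) treat panels of auditors and one-sided labels. Bechavod (2024) obtains regret $O(\sqrt T)$ with $O(T^{3/4})$ unfair rounds. Monotonicity in that paper concerns how the votes of a panel are combined, and is unrelated to ordinality.

All of these auditors threshold $p-q$, so they are ordinal, and Theorem 4.3 improves the dependence on $T$ of the full-information bounds. The earlier results have other advantages: their learners are proper and can be made oracle-efficient, and the regret bound of BJW needs no margin.

Another approach elicits the fairness standard by direct queries (Ilvento, 2019). Shah (2026) also elicits acceptable score gaps, again measured by differences.

**Online learning with constraints.** For adversarial convex constraints, Sinha and Vaze (2024) obtain regret $O(\sqrt T)$ and cumulative violation $\tilde O(\sqrt T)$. Sinha and Vaze (2025) trade the two off with product $\tilde O(T)$. Sridharan and Yoo (2024) allow general unknown constraints, with noisy feedback on their values and bounds that depend on the eluder dimension of the constraint class. Our constraints are non-convex, their values are never observed, and they may change every round.

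**Techniques.** We take the Lagrangian treatment of complaints from BJW, and the exponential growth of the penalty with past violations from Sinha and Vaze (2024). Approximating a mixture by a small random committee is Maurey's argument, as used by Schapire et al. (1998). Rounding all coordinates at one common random quantile is familiar from metric labeling (Chekuri et al., 2004). Our tilted quantile is a generalized median with evenly spread phantom voters (Moulin, 1980; Caragiannis et al., 2016). The step we add is that the phantoms force every complaint to implicate a constant fraction of the candidates, while their bias can be removed exactly. The hidden-index lower bound is in the spirit of those for equivalence queries (Angluin, 1988) and apple tasting (Helmbold et al., 2000).

## 2 Model and Preliminaries

Let $\mathcal F\subseteq\{0,1\}^{\mathcal X}$ be a finite class with at least two hypotheses, one of them constant, and write $L=\ln|\mathcal F|$. A *policy* is any function $\pi:\mathcal X\to[0,1]$. A distribution $\pi\in\Delta\mathcal F$ defines the *proper* policy $\pi(x)=\mathbb E_{f\sim\pi}f(x)$. Throughout, $k,T\ge2$ and $0<\epsilon\le\alpha\le1$ are known to the learner. Distances between score pairs are in $\ell_\infty$.

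### 2.1 Auditors

**Definition 2.1 (Auditor).** In round $t$, an auditor with tolerance $\alpha$ holds a *complaint region*
$$K^t_{ij}\subseteq\{(p,q)\in[0,1]^2:p-q>\alpha\}$$
for each $(i,j)\in[k]^2$. Given a policy $\pi$ and individuals $x^t_1,\dots,x^t_k$, she returns an arbitrary pair $(i,j)$ with $(\pi(x^t_i),\pi(x^t_j))\in K^t_{ij}$, or *null* if there is none. She is *ordinal* if each of her regions $K$ satisfies
$$(p,q)\in K\quad\Longrightarrow\quad[p,1]\times[0,q]\subseteq K.$$

For example, let $\phi:[0,1]\to\mathbb R$ be nondecreasing and 1-Lipschitz, and let $d\ge0$. The *auditor with scale $\phi$* objects on $(x,x')$ when
$$\phi(\pi(x))-\phi(\pi(x'))>d(x,x')+\alpha. \tag{1}$$
She is ordinal, and the linear scale $\phi(p)=p$ gives the auditor of BJW. The ratio rule $\{p-q>\alpha,\ q<0.8p\}$ and the cutoff rule $\{p-q>\alpha,\ q<1/2\le p\}$ are also ordinal.

### 2.2 Online Classification with an Auditor

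In round $t$ the environment chooses a batch $(x^t_i,y^t_i)_{i\le k}\in(\mathcal X\times\{0,1\})^k$ and the regions $K^t_{ij}$. Simultaneously, the learner chooses $\pi^t$. Both may use the entire past, but the environment does not see the learner's current coins. This is the protocol that BJW use for their randomized learner. The auditor then inspects $\pi^t$, and the learner observes the labelled batch and her report $\rho^t$.

The misclassification loss is $\mathrm{Err}^t(\pi)=\sum_{i}|\pi(x^t_i)-y^t_i|$, which is affine in $\pi$. We write $\ell^t=\mathrm{Err}^t/k\in[0,1]$.

**Definition 2.2 (Baseline and objectives).** A policy has *margin $\epsilon$* on a pair if no point of the pair's complaint region is within distance $\epsilon/2$ of its two scores. Let $Q^\epsilon$ be the set of proper policies with margin $\epsilon$ on all pairs in all rounds. Define
$$\mathrm{Regret}=\sum_{t=1}^T\mathrm{Err}^t(\pi^t)-\inf_{\pi^*\in Q^\epsilon}\sum_{t=1}^T\mathrm{Err}^t(\pi^*),\qquad \mathrm{Unfair}=|\{t:\rho^t\ne\textit{null}\}|.$$

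The constant hypothesis lies in $Q^\epsilon$, because $\epsilon\le\alpha$. For the auditor (1), $Q^\epsilon$ contains every proper policy that she would accept at tolerance $\alpha-\epsilon$. In particular, for the linear scale it contains the baseline $Q_{\alpha-\epsilon}$ of BJW.

The following scale is our running example. For $\xi\in(0,1]$, let
$$\phi_\xi(p)=(1-\xi)p+\xi\min\{\max\{p,1/3\},2/3\}.$$
Its slope is $1$ on $[1/3,2/3]$ and $1-\xi$ elsewhere, so it tends to the linear scale as $\xi\to0$.

**Observation 2.3 (Averaging fails).** Take the scale $\phi_\xi$, with $d(u,v)=(1-\xi)/3$ and $\alpha=\xi/120$. On the pair $(u,v)$, the scores $(1/3,0)$ and $(1,2/3)$ both have margin $\alpha$, since their difference on the scale equals $d(u,v)$. Their average $(2/3,1/3)$ has difference $1/3$ and draws a complaint.

## 3 Lagrangian Regret over Committees

Since the mean of fair policies can be unfair, the learner will maintain a whole distribution over candidate policies. This section gives an algorithm that controls the regret, and also the number of complaints that implicate many candidates. Section 4 supplies the rule that turns the distribution into a deployed policy.

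### 3.1 Committees and Blame

Fix a parameter $c\in(0,1]$ and set
$$s=\left\lceil 8\epsilon^{-2}\ln(32/c)\right\rceil,\qquad M=\lceil 8sL/c\rceil .$$
A *committee* is a tuple $g=(f_1,\dots,f_s)\in\mathcal G=\mathcal F^s$, viewed as the proper policy $g(x)=\frac1s\sum_a f_a(x)$. For $\mu\in\Delta\mathcal G$, let $\bar\mu\in\Delta\mathcal F$ be the law of a uniformly random member of $g\sim\mu$. The map $\mu\mapsto\bar\mu$ is linear, and $\bar\mu(x)=\mathbb E_{g\sim\mu}g(x)$.

**Definition 3.1 (Blamed committees).** Suppose $\rho^t=(i,j)$, and let $(p,q)=(\pi^t(x^t_i),\pi^t(x^t_j))$. Let $S^t=[p,1]\times[0,q]$ if the auditor is known to be ordinal, and $S^t=\{(p,q)\}$ otherwise. The blamed set is
$$B^t=\{g\in\mathcal G:(g(x^t_i),g(x^t_j))\text{ is within distance }\epsilon/4\text{ of }S^t\}.$$

The learner can compute $B^t$ from its feedback, and in both cases $S^t\subseteq K^t_{ij}$.

**Lemma 3.2.** Let $\pi^*\in Q^\epsilon$, and let $\mu^*$ be the law of $s$ independent draws from $\pi^*$. Then $\bar\mu^*=\pi^*$, and $\mu^*(B^t)\le c/8$ in every round with a complaint.

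*Proof.* The first claim is immediate. The scores of any $g\in B^t$ are within $\epsilon/4$ of a point of $K^t_{ij}$, while those of $\pi^*$ are more than $\epsilon/2$ from that point. So $g$ differs from $\pi^*$ by more than $\epsilon/4$ on $x^t_i$ or on $x^t_j$. By Hoeffding's inequality, such committees have $\mu^*$-mass at most $4e^{-s\epsilon^2/8}\le c/8$. ∎

### 3.2 The Algorithm and Its Regret

The learner holds a distribution $\mu^t\in\Delta\mathcal G$ in round $t$. Call the round *heavy* if it has a complaint and $\mu^t(B^t)\ge c$. Define the Lagrangian loss and the regularizer by
$$\mathcal L^t_\eta(\mu)=\eta\,\ell^t(\bar\mu)+\begin{cases}\mu(B^t)/s&\text{if }t\text{ is heavy,}\\0&\text{otherwise,}\end{cases}$$
$$\Psi(\mu)=\mathrm{KL}(\bar\mu\,\|\,\mathrm{unif}_{\mathcal F})+\frac1s\,\mathrm{KL}(\mu\,\|\,\mathrm{unif}_{\mathcal G}).$$
Note that $\min\Psi=0$ and $\Psi\le2L$. The first term of $\Psi$ stabilizes the mean, which determines the error. The second keeps mass spread over the committees.

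> **Algorithm 1.** Proceed in epochs $e=0,1,\dots$, with rates $\eta_e=2^{-e}\cdot4\sqrt{L/T}$. In round $t$ of epoch $e$:
>
> 1. Let $\mu^t$ minimize $\Psi+\sum_\tau\mathcal L^\tau_{\eta_e}$ over $\Delta\mathcal G$, where $\tau$ ranges over the earlier rounds of this epoch.
> 2. Using fresh coins, deploy a random policy $\pi^t$ with $\mathbb E\,\pi^t(x)=\bar\mu^t(x)$ for all $x$.
> 3. Observe the feedback. If this is the $M$-th heavy round of the epoch, end the epoch.

**Lemma 3.3.** Let $I$ be the set of rounds of an epoch with rate $\eta$, and suppose $n$ of them are heavy. On every run and for every $\pi^*\in Q^\epsilon$,
$$\sum_{t\in I}\left(\ell^t(\bar\mu^t)-\ell^t(\pi^*)\right)\le\frac1\eta\left(2L-\frac{cn}{2s}\right)+\frac{\eta|I|}8 .$$

*Proof.* Let $J^t$ be the objective minimized in round $t$. Its minimizer has full support, because $z\ln z$ has derivative $-\infty$ at zero. The first-order term of $J^t$ at $\mu^t$ therefore vanishes on the simplex. The remainder is the Bregman divergence of $\Psi$, so for every $\nu\in\Delta\mathcal G$,
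$$J^t(\nu)=J^t(\mu^t)+\mathrm{KL}(\bar\nu\|\bar\mu^t)+\tfrac1s\mathrm{KL}(\nu\|\mu^t).$$

We apply the Gibbs variational inequality $\mathbb E_\nu h+\mathrm{KL}(\nu\|\mu)\ge-\ln\mathbb E_\mu e^{-h}$ twice. On $\mathcal F$, together with Hoeffding's lemma, it gives
$$\eta\ell^t(\bar\nu)+\mathrm{KL}(\bar\nu\|\bar\mu^t)\ge\eta\ell^t(\bar\mu^t)-\eta^2/8 .$$
On $\mathcal G$, in a heavy round, it gives
$$\nu(B^t)+\mathrm{KL}(\nu\|\mu^t)\ge-\ln\left(1-(1-e^{-1})\mu^t(B^t)\right)\ge5c/8 .$$
Combining the three displays,
$$\min(J^t+\mathcal L^t_\eta)\ge\min J^t+\eta\ell^t(\bar\mu^t)-\frac{\eta^2}8+\frac{5c}{8s}\,\mathbf 1[t\text{ is heavy}].$$

Sum over $I$, and bound the final minimum by its value at the distribution $\mu^*$ of Lemma 3.2:
$$\eta\sum_{t\in I}\ell^t(\bar\mu^t)-\frac{\eta^2|I|}8+\frac{5cn}{8s}\le2L+\eta\sum_{t\in I}\ell^t(\pi^*)+\frac{cn}{8s}.$$
Rearranging proves the claim. ∎

Each completed epoch thus earns a negative term, and these terms pay for halving the rate.

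**Theorem 3.4.** Algorithm 1 has at most $M\log_2(10\sqrt T)$ heavy rounds on every run. Its expected regret is at most $k\sqrt{LT}$, and with probability at least $1-\delta$,
$$\mathrm{Regret}\le k\sqrt{LT}+k\sqrt{T\ln(1/\delta)/2}.$$

*Proof.* Let $A=\sqrt{LT}/2$, so that $2L/\eta_e=2^eA$ and $\eta_0T/8=A$. Suppose epochs $0,\dots,E-1$ are completed and epoch $E$, possibly empty, is not.

The first term in Lemma 3.3 is at most $-2^eA$ for a completed epoch, since $cM/(2s)\ge4L$. It is at most $2^EA$ for the last epoch. The second terms sum to at most $A$. Hence, for every $\pi^*\in Q^\epsilon$,
$$\sum_{t=1}^T\left(\ell^t(\bar\mu^t)-\ell^t(\pi^*)\right)\le-(2^E-1)A+2^EA+A=\sqrt{LT}.$$
Given the past and the current batch, $\ell^t(\pi^t)-\ell^t(\bar\mu^t)$ has mean zero and lies in an interval of length one. Taking expectations gives the first regret bound, and the Azuma–Hoeffding inequality gives the second.

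Now sum Lemma 3.3 over the completed epochs only, with $\pi^*$ the constant hypothesis. This yields $-T\le-(2^E-1)A+A$, so $2^E\le2+2\sqrt{T/L}\le5\sqrt T$. There are at most $(E+1)M$ heavy rounds, which proves the remaining claim. ∎

## 4 Achieving No Regret with Few Violations

It remains to choose $\pi^t$ so that complaints are heavy. The mean $\bar\mu^t$ will not do. If $\mu^t$ is split between the two fair policies of Observation 2.3, its mean draws a complaint that blames neither of them.

### 4.1 Tilted Quantiles

**Definition 4.1 (Tilted quantile).** Let $\mu$ be a finitely supported distribution over policies, with mean $\bar\mu$, and let $F_x(p)=\mu\{g:g(x)\le p\}$. Fix a tilt $w\in(0,1)$. For $\theta\in[w,1]$, define the *tilted quantile* $m_\theta$ and its *correction* $r_\theta$ by
$$m_\theta(x)=\min\{p\in[0,1]:F_x(p)+wp\ge\theta\},$$
$$r_\theta(x)=(1-w)\,m_\theta(x)+\bar\mu(x)-\int_w^1m_u(x)\,du .$$

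The minimum exists because $F_x$ is right-continuous and $F_x(1)=1$.

**High-Level Idea.** Suppose an ordinary quantile gives scores $a>b$ to $x$ and $x'$. Then some candidate scores $x$ at least $a$ and $x'$ at most $b$, but such candidates may have tiny mass. The tilt acts as an extra mass $w$ of constant policies, spread uniformly over $[0,1]$. The constants between $b$ and $a$ vote against both scores, so real candidates of mass $w(a-b)$ are needed to outvote them. The correction then removes the bias that the constants introduce.

**Lemma 4.2.** The following hold for all $\theta\in[w,1]$ and $x,x'\in\mathcal X$.

1. If $a=m_\theta(x)$ exceeds $b=m_\theta(x')$, then $\mu\{g:g(x)\ge a,\ g(x')\le b\}\ge w(a-b)$.
2. $r_\theta(x)\in[0,1]$ and $|r_\theta(x)-m_\theta(x)|\le w$.
3. For $\theta$ uniform on $[w,1]$, $\mathbb E\,r_\theta(x)=\bar\mu(x)$.

*Proof.* For the first part, note that $a>0$. Every $p\in[0,a)$ has $F_x(p)<\theta-wp$. Letting $p\uparrow a$ gives $\mu\{g(x)<a\}\le\theta-wa$. The definition of $b$ gives $\mu\{g(x')\le b\}\ge\theta-wb$. The mass in question is at least the difference, which is $w(a-b)$.

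For the second part, let $\chi(u)=\min\{p\in[0,1]:F_x(p)\ge u\}$ be the ordinary quantile function, so that $\int_0^1\chi=\bar\mu(x)$. Since $0\le wp\le w$, we have $\chi(u-w)\le m_u(x)\le\chi(u)$ for $u\in[w,1]$. Integrating and using $0\le\chi\le1$,
$$\bar\mu(x)-w\le\int_0^{1-w}\chi\le\int_w^1m_u(x)\,du\le\int_w^1\chi\le\bar\mu(x).$$
Thus $r_\theta(x)$ equals $(1-w)m_\theta(x)$ plus a number in $[0,w]$, and both claims follow.

The third part holds because $(1-w)\,\mathbb E\,m_\theta(x)=\int_w^1m_u(x)\,du$. ∎

**Theorem 4.3 (Ordinal auditors).** Run Algorithm 1 with $c=\alpha\epsilon/8$. In each round, deploy the corrected quantile $r_\theta$ of $\mu^t$, with $w=\epsilon/4$ and a fresh uniform $\theta\in[w,1]$. Against every ordinal auditor, the regret bounds of Theorem 3.4 hold, and on every run
$$\mathrm{Unfair}\le M\log_2(10\sqrt T)=O\!\left(\frac{\ln(2/\epsilon)}{\alpha\epsilon^3}\,\ln|\mathcal F|\,\ln T\right).$$

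*Proof.* By parts 2 and 3 of Lemma 4.2, this is a valid implementation of step 2. It suffices to show that every round with a complaint is heavy.

Suppose the auditor reports $(x,x')$, with deployed scores $(p,q)$. Let $a=m_\theta(x)$ and $b=m_\theta(x')$. By part 2, $a\ge p-w$ and $b\le q+w$. Since $p-q>\alpha$, we get $a-b>\alpha-2w\ge\alpha/2$.

By part 1, committees of total mass at least $w\alpha/2=c$ satisfy $g(x)\ge p-\epsilon/4$ and $g(x')\le q+\epsilon/4$. Their scores are within $\epsilon/4$ of $[p,1]\times[0,q]$, so they belong to $B^t$. ∎

The algorithm maintains $|\mathcal F|^s$ weights. Here $s=O(\epsilon^{-2}\ln(2/\epsilon))$, so this number is polynomial in $|\mathcal F|$ for fixed $\epsilon$ and does not depend on $T$.

### 4.2 Sampling a Committee

A simpler rule is proper and needs no ordinality, at the cost of more complaints.

**Theorem 4.4 (Arbitrary auditors).** Let $T\ge L$. Run Algorithm 1 with $c=k^{-1}\sqrt{L/T}$, deploying a committee drawn from $\mu^t$. Against every auditor, the regret bounds of Theorem 3.4 hold, and
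$$\mathbb E[\mathrm{Unfair}]=O\!\left(k\epsilon^{-2}\sqrt{LT}\,\ln^2(kT)\right).$$

*Proof.* Partition $[0,1]$ into at most $5/\epsilon$ intervals of length at most $\epsilon/4$. Condition on the past and on the current batch. For each pair $(i,j)$, the intervals containing $g(x^t_i)$ and $g(x^t_j)$ partition $\mathcal G$ into at most $25/\epsilon^2$ cells.

If $(i,j)$ is reported, the cell of the deployed committee is contained in $B^t$. A complaint that is not heavy therefore requires drawing from a cell of mass below $c$ for some pair. This has probability at most $25k^2c/\epsilon^2$. Hence
$$\mathbb E[\mathrm{Unfair}]\le25k^2cT/\epsilon^2+M\log_2(10\sqrt T),$$
and substituting $c$ gives the claim. ∎

## 5 Lower Bounds

The theorems in this section use $k=2$ and the largest margin, $\epsilon=\alpha$. They remain true for smaller $\epsilon$, which only enlarges the baseline.

### 5.1 Deterministic Learners

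**Theorem 5.1.** For every $\xi\in(0,1]$, there are a class of three hypotheses and a known auditor with scale $\phi_\xi$ such that, against any deterministic learner, some environment forces
$$\mathbb E[\mathrm{Regret}+\mathrm{Unfair}]\ge\xi T/8.$$
The same holds for randomized learners if the environment sees $\pi^t$ before choosing the labels.

*Proof.* Use the auditor of Observation 2.3 and present $(u,v)$ in every round. Let $\mathcal F$ consist of the two constants and the indicator of $u$. The policies with scores $(1/3,0)$ and $(1,2/3)$ lie in $Q^\alpha$. The better of them has total loss at most that of their average $(2/3,1/3)$.

Let $(p,q)$ be the learner's scores. If $2/3-p\ge q-1/3$, label $u$ with 1 and $v$ with a fair coin. Otherwise label $v$ with 0 and $u$ with a fair coin. The learner's expected loss exceeds that of $(2/3,1/3)$ by
$$X=\max\{2/3-p,\ q-1/3\}\ge-1/3.$$
If $X\le\xi/8$, then $\phi_\xi(p)-\phi_\xi(q)\ge1/3-\xi/4>d(u,v)+\alpha$, and the round is unfair. So $X+\mathbf 1[\rho^t\neq\textit{null}]\ge\xi/8$ in every round. ∎

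### 5.2 Proper Learners

The next two bounds hide one exemption among $N=\lfloor\sqrt T\rfloor$ candidates. We first isolate their common argument.

Suppose labelled batches are i.i.d., and write $\mathrm{err}(\pi)=\mathbb E\,\ell^t(\pi)$. Let $\mathcal J_0,\dots,\mathcal J_N$ be auditors whose regions depend only on the individuals in the batch. Assume the following, for constants $\gamma,\kappa\in(0,1]$ and a number $e^*$.

- **(a)** On every batch, the regions of each $\mathcal J_j$ are contained in those of $\mathcal J_0$. They are equal for all but at most two $j\in[N]$.
- **(b)** For each $j\in[N]$, some proper policy of error $e^*$ has margin $\alpha$ on all batches under $\mathcal J_j$.
- **(c)** Every policy available to the learner has error at least $e^*+\gamma$, or draws a complaint from $\mathcal J_0$ with probability at least $\kappa/N$.

**Lemma 5.2.** Let $\delta=\gamma\kappa/40$, and suppose $\delta N\ge1$. For every learner there is a $j\in[N]$ such that, under $\mathcal J_j$, either $\mathbb E[\mathrm{Unfair}]\ge\delta^2N$ or $\mathbb E[\mathrm{Regret}]\ge\gamma T$.

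*Proof.* Suppose $\mathbb E[\mathrm{Unfair}]<\delta^2N$ for all $j\in[N]$, and let $n=\lceil\delta N\rceil\le2\delta N$. Draw $J$ uniformly from $[N]$. Run the learner against $\mathcal J_0$ and against $\mathcal J_J$, with the same batches and coins. Let $\sigma$ be the round of the $n$-th complaint in the first run, or $T$ if there is no such round.

Let $H$ be the event that both of the following hold:

- the two auditors have equal regions in every round up to $\sigma$ in which the first run has a complaint;
- the second run has fewer than $n$ complaints.

The first run is independent of $J$. So (a) and Markov's inequality give $\Pr[H^c]\le2n/N+\delta\le5\delta$.

On $H$ the runs coincide through round $\sigma$, by induction. Indeed, $\mathcal J_J$ is silent whenever $\mathcal J_0$ is, and for $k=2$ equal regions give equal reports. Since the second run has fewer than $n$ complaints, it follows that $\sigma=T$ on $H$.

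In the first run, let $X^t=\mathrm{err}(\pi^t)-e^*\in[-1,1]$, and let $\beta^t$ be the probability that $\pi^t$ draws a complaint. By (c), $X^t\ge\gamma-2N\beta^t/\kappa$. The event $\{t\le\sigma\}$ is determined before round $t$, so $\mathbb E\sum_{t\le\sigma}\beta^t\le n$. Therefore
$$\mathbb E\sum_{t\le\sigma}X^t\ge\gamma T(1-5\delta)-\frac{2Nn}\kappa\ge\gamma T-5\delta T-\frac{4\delta T}\kappa .$$

The total excess error of the second run equals $\sum_{t\le\sigma}X^t$ on $H$, and differs from it by at most $2T$ otherwise. Its expectation is thus at least $\gamma T-19\delta T/\kappa\ge\gamma T/2$. By (b) and $k=2$, the expected regret, averaged over $J$, is at least $\gamma T$. ∎

**Theorem 5.3.** Fix $\xi\in(0,1]$ and $\alpha=\xi/120$. For all large $T$ there are a class with $|\mathcal F|\le\sqrt T+2$ and a distribution of i.i.d. labelled individuals with the following property. For every proper learner, there is a pseudometric $d$ such that the auditor with scale $\phi_\xi$ forces
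$$\mathbb E[\mathrm{Unfair}]=\Omega(\xi^2\sqrt T)\qquad\text{or}\qquad\mathbb E[\mathrm{Regret}]=\Omega(\xi T).$$
The learner may know the scale and the distribution.

**High-Level Proof Idea.** We place a copy of Observation 2.3 on each coordinate of an error-correcting code. An accurate mixture that is fair on all copies must concentrate on one codeword. It then singles out one rare individual, and only one codeword is allowed to do so.

*Proof.* Let $m=\lfloor\sqrt N\rfloor$. Choose $C_1,\dots,C_N\in\{0,1\}^m$ at pairwise Hamming distance at least $m/4$. Random words fail to satisfy this with probability at most $N^2e^{-m/8}$, which is below one for large $T$.

*The instance.* There are five equally likely types of individuals. Within a type, the index $i\in[m]$ or $l\in[N]$ is uniform. The class consists of the zero hypothesis and $h,f_1,\dots,f_N$:

| | $a$ | $b$ | $u_i$ | $v_i$ | $z_l$ |
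|---|---|---|---|---|---|
| label | 1 | 0 | 1 | 0 | fair coin |
| $h$ | 1 | 0 | 1 | 0 | 0 |
| $f_j$ | 1 | 0 | $C_j(i)$ | $C_j(i)$ | $\mathbf 1[l=j]$ |

Let $d_0$ equal $0$ within $\{b,z_1,\dots,z_N\}$, equal $(1-\xi)/3$ on each pair $\{u_i,v_i\}$, and equal $1$ on all other distinct pairs. Let $d_j$ be the same, except that $z_j$ is at distance $1$ from everyone else. These are pseudometrics, and their auditors satisfy (a).

Consider a mixture $\pi$ with weights $\lambda_0$ on zero, $\lambda$ on $h$, and $\omega_j$ on $f_j$. Put $W=\sum_j\omega_j$ and $q_i=\sum_j\omega_jC_j(i)$. Then
$$\pi(u_i)=q_i+\lambda,\qquad\pi(v_i)=q_i,\qquad\pi(z_j)=\omega_j,\qquad\mathrm{err}(\pi)=\tfrac15\left(\tfrac32+\lambda_0-\lambda\right).$$
By Observation 2.3, the mixture $\frac13h+\frac23f_j$ has margin $\alpha$ under $d_j$. This gives (b), with $e^*=\frac15(\frac32-\frac13)$.

*Verifying (c).* Take $\gamma=\alpha/5$ and $\kappa=2/25$, and let $\zeta=1/60$. Each pair $\{u_i,v_i\}$ or $\{z_j,b\}$ forms the batch with probability at least $\kappa/N$. So suppose that $\mathrm{err}(\pi)<e^*+\gamma$ and that no pair $(u_i,v_i)$ draws a complaint. We show that some pair $(z_j,b)$ does.

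The error bound says that $\lambda-\lambda_0>1/3-\alpha$. Let $o_i$ be the length of $[q_i,q_i+\lambda]\cap[1/3,2/3]$. The absence of a complaint means
$$(1-\xi)\lambda+\xi o_i\le(1-\xi)/3+\alpha,$$
so $o_i\le2\alpha/\xi=\zeta$. Since $\lambda>1/3-\zeta>\zeta$, for each $i$ we have
$$q_i+\lambda\le1/3+\zeta\qquad\text{or}\qquad q_i\ge2/3-\zeta .$$
Either case gives $\lambda\le1/3+\zeta$. Hence $\lambda_0<2\zeta$ and $2/3-3\zeta<W<2/3+\zeta$.

In the first case $q_i<2\zeta$, and in the second $W-q_i<2\zeta$. So $2q_i(W-q_i)\le4\zeta W$ for all $i$. Averaging over $i$,
$$4\zeta W\ge\frac1m\sum_i\sum_{j,j'}\omega_j\omega_{j'}\mathbf 1[C_j(i)\ne C_{j'}(i)]\ge\frac14\Big(W^2-\sum_j\omega_j^2\Big)\ge\frac W4\Big(W-\max_j\omega_j\Big).$$
Thus some $j$ has $\omega_j\ge W-16\zeta>2/3-19\zeta=1/3+\zeta$. For this $j$, $\phi_\xi(\omega_j)-\phi_\xi(0)\ge\zeta>\alpha$, so $\mathcal J_0$ objects on $(z_j,b)$. Lemma 5.2 completes the proof. ∎

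On these same instances, for fixed $\xi$, the improper learner of Theorem 4.3 has $O(\ln^2T)$ unfair rounds.

### 5.3 Auditors That Are Not Ordinal

**Theorem 5.4.** Let $\alpha=1/4$. For all large $T$ there is a class with $|\mathcal F|\le\sqrt T+1$ such that, for every learner, some environment with i.i.d. batches and a fixed auditor forces $\mathbb E[\mathrm{Unfair}]=\Omega(\sqrt T)$ or $\mathbb E[\mathrm{Regret}]\ge T/8$.

*Proof.* Take individuals $x_0,\dots,x_N$. The class consists of zero and the thresholds $f_j(x_i)=\mathbf 1[i\ge j]$ for $j\in[N]$. Call $(x_i,x_{i-1})$ a *link* for $i\ge1$, and $(x_i,x_0)$ a *spoke* for $i\ge2$. With probability $1/3$ each, the batch is:

- the spoke $(x_N,x_0)$, with labels $(1,0)$;
- a uniform link, with fair-coin labels;
- a uniform spoke, with fair-coin labels.

The auditor $\mathcal J_0$ uses the region $\{p-q>1/4\}$ on links and $\{1/4<p-q\le1/2\}$ on spokes, in both orders. The auditor $\mathcal J_j$ is the same, except that she never objects on link $j$. This gives (a). The threshold $f_j$ has gap $0$ on all other links and gap $0$ or $1$ on spokes, which gives (b).

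For (c), let $G=\pi(x_N)-\pi(x_0)$, so that $\mathrm{err}(\pi)-e^*=(1-G)/6$. If $G\le1/4$, this is at least $1/8$. Otherwise, let $i$ be the first index with $\pi(x_i)-\pi(x_0)>1/4$. If link $i$ draws no complaint, then $i\ge2$ and the gap on spoke $i$ lies in $(1/4,1/2]$. So (c) holds with $\gamma=1/8$ and $\kappa=1/3$, and Lemma 5.2 applies. ∎

**Remark 5.5 (The margin is needed).** With $\epsilon=0$, an ordinal auditor defeats every learner. Present $(x_1,x_2,x_3)$ in each round, with labels $1$, a fair coin, and $0$. Let $\mathcal F=\{(0,0,0),(1,0,0),(1,1,0)\}$, and draw a hidden $\tau$ uniformly from $[0.4,0.6]$. The auditor objects on $(x_1,x_2)$ if $p>0.8$ and $q<\tau$, and on $(x_2,x_3)$ if $p>\tau$ and $q<0.2$. She accepts the proper policy $(1,\tau,0)$.

Given the labels and the learner's coins, only finitely many transcripts are possible. So almost surely $\pi^t(x_2)\ne\tau$ for all $t$. Each round is then unfair or has expected excess loss at least $0.2$.

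## 6 Generalization

Now assume that labelled individuals are i.i.d. from a distribution $\mathcal D$, and that the auditor has a fixed ordinal region for each pair of individuals. Let $\mathrm{err}(\pi)=\mathbb E_{\mathcal D}|\pi(x)-y|$. Let $\beta(\pi)$ be the probability that she objects to $\pi$, in either order, on two independent individuals. Let $\mathrm{opt}$ be the infimum of the error over proper policies with margin $\epsilon$ on all pairs.

BJW output the average of the deployed policies. By Observation 2.3, that average can be unfair even when every deployed policy is fair. We use a tilted quantile of the deployed policies instead. The next lemma replaces their covering lemma and ends with the same counting step.

**Lemma 6.1.** Let $m_\theta$ be a tilted quantile, with tilt $w$, of the uniform distribution on any policies $\pi^1,\dots,\pi^T$. For every $\theta\in[w,1]$,
$$\beta(m_\theta)\le\frac1{\alpha wT}\sum_{t=1}^T\beta(\pi^t).$$

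*Proof.* Suppose the auditor objects to the scores $(a,b)$ of $m_\theta$ on some pair. Then $a-b>\alpha$. By Lemma 4.2, at least $\alpha wT$ of the policies have scores in $[a,1]\times[0,b]$ on this pair, and by ordinality she objects to each of them. Apply Markov's inequality to the number of policies to which she objects on a random pair. ∎

**Theorem 6.2 (Accuracy and fairness generalization).** Run the learner of Theorem 4.3, and let $V$ be its bound on unfair rounds. Fix any $w\in(0,1)$. Among the tilted quantiles of $\pi^1,\dots,\pi^T$ at the levels $\theta_i=w+(1-w)i/T$, $i\in[T]$, let $\hat\pi$ have the least error on $T$ fresh examples. With probability at least $1-4\delta$,
$$\beta(\hat\pi)\le\frac{2\left(V+\ln(1/\delta)\right)}{\alpha wT},\qquad\mathrm{err}(\hat\pi)\le\mathrm{opt}+w+O\!\left(\sqrt{\frac{\ln(T|\mathcal F|/\delta)}T}\right).$$
For fixed $\alpha,\epsilon$ and $T>L$, the choice $w=\sqrt{L/T}$ makes both $\beta(\hat\pi)$ and the excess error $\tilde O(\sqrt{L/T})$.

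*Proof.* *Fairness.* Let $Z^t$ indicate a complaint in round $t$. Given the past and $\pi^t$, the first two individuals alone cause a complaint with probability $\beta(\pi^t)$. So the conditional expectation of $e^{-Z^t}$ is at most $e^{-\beta(\pi^t)/2}$, and
$$\mathbb E\exp\Big(\sum_t\big(\beta(\pi^t)/2-Z^t\big)\Big)\le1.$$
By Markov's inequality, $\sum_t\beta(\pi^t)\le2(V+\ln(1/\delta))$ with probability at least $1-\delta$. Lemma 6.1 holds for every level, so it applies to $\hat\pi$.

*Accuracy.* Fix a proper $\pi^*$ with margin $\epsilon$ on all pairs and error at most $\mathrm{opt}+1/T$. It lies in $Q^\epsilon$ on every run. The terms
$$\mathrm{err}(\pi^t)-\mathrm{err}(\pi^*)-\ell^t(\pi^t)+\ell^t(\pi^*)$$
are bounded martingale differences. By Theorem 3.4 and the Azuma–Hoeffding inequality, with probability at least $1-2\delta$ the average $\bar\pi=\frac1T\sum_t\pi^t$ satisfies
$$\mathrm{err}(\bar\pi)\le\mathrm{opt}+O\big(\sqrt{\ln(|\mathcal F|/\delta)/T}\big).$$

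By Lemma 4.2, $|\mathbb E_\theta m_\theta(x)-\bar\pi(x)|\le w$ for all $x$. Since $m_\theta(x)\in[0,1]$ is nondecreasing in $\theta$, its average over the grid differs from $\mathbb E_\theta m_\theta(x)$ by at most $1/T$. The error is affine, so some grid level has error at most $\mathrm{err}(\bar\pi)+w+1/T$.

Finally, by Hoeffding's inequality and a union bound over the $T$ levels, the selection loses $O(\sqrt{\ln(T/\delta)/T})$ with probability at least $1-\delta$. ∎

## 7 Conclusion and Future Directions

Given a fixed margin, online learning under individual fairness needs neither a metric on individuals nor a metric on scores. The order of the scores is enough for the usual $\sqrt{T\ln|\mathcal F|}$ regret with logarithmically many unfair rounds. To reach this rate, the learner must randomize and must leave the convex hull of its hypotheses.

Three questions remain open. Our algorithm is not oracle-efficient, and we do not know whether it can be made so. We have not determined the optimal dependence on $\alpha$ and $\epsilon$. Finally, distributions over three or more decisions carry no natural total order, and it is unclear what should replace ordinality there.
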